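\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof that the Sharma-Mittal Entropy is\\
Subadditive ($\alpha\ge0$, $\beta\ge1$) and Supermodular ($\alpha>0$, $\beta\le\alpha$)\\
on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bruno and Vaccaro showed that, on the majorization lattice, the Sharma-Mittal
entropy $S_{\alpha,\beta}$ is subadditive for $\alpha\ge0$, $\beta\ge1$ and
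supermodular for $\alpha>0$, $\beta\le\alpha$. We give a short, self-contained
proof. It rests on one observation: the mass that a distribution has in excess
of a fixed threshold turns least upper bounds into maxima. Supermodularity
follows by integration, with no formula for the lattice operations, no division
into cases, and no earlier entropy inequality.
\end{abstract}

\section{Introduction}

Majorization compares probability distributions by how concentrated they are.
It is a standard tool in the theory of inequalities \cite{MO}, and it describes
the possible transformations of bipartite pure quantum states \cite{N}. The
distributions on $n$ points, with their entries sorted, form a lattice under this
order \cite{bapat,cv}. One may therefore ask how the entropies of $\bp\wedge\bq$
and $\bp\vee\bq$ compare with those of $\bp$ and $\bq$.

Cicalese and Vaccaro \cite{cv} proved that the Shannon entropy is subadditive and
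supermodular on this lattice, and Harremo\"es \cite{Har} simplified their proofs.
The Tsallis and R\'enyi entropies were studied by Bhatia, Singh and Kumar
\cite{ba}, by Yadav and Shkel \cite{ys}, and by St\'evins, Jabbour, Deside and
Cerf \cite{sjdc}; for cases of equality see \cite{hkd}. The Sharma-Mittal family
$S_{\alpha,\beta}$ \cite{SM} contains all three entropies. Bruno and Vaccaro
\cite{bv} proved that it is subadditive for $\alpha\ge0$, $\beta\ge1$ and
supermodular for $\alpha>0$, $\beta\le\alpha$.

Most of the work lies in supermodularity. The proof in \cite{bv} quotes the
supermodularity and subadditivity of the Tsallis and Shannon entropies, and then
treats $\alpha<1$, $\alpha>1$ and $\alpha=1$ separately. The two proofs of the
Tsallis case that we know both follow the crossings of the partial sums of $\bp$
and $\bq$. They must then account for the fact that the larger of the two partial
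sums need not define a sorted vector. Yadav and Shkel \cite{ys} apply Jensen's
inequality to the envelopes of the Lorenz curves, and apply it again on the blocks
that are averaged to form $\bp\vee\bq$. St\'evins et al.\ \cite{sjdc} build a
$T$-transform at each crossing, compare $\bp\vee\bq$ with the unsorted vector,
carry this comparison over to concatenations, and invoke the inequality of Schur,
Hardy, Littlewood and P\'olya.

In this paper we reprove both results of \cite{bv}, in the same parameter ranges,
without any of these steps. For a threshold $t>0$, consider the excess mass
$E_t(\bp)=\sum_i\max\{p_i-t,0\}$. It increases with $\bp$ in the majorization
order, and it satisfies
\[
E_t(\bp\vee\bq)=\max\{E_t(\bp),E_t(\bq)\}.
\]
Thus $E_t$ is submodular, simply because $\min\{a,b\}+\max\{a,b\}=a+b$. An
integration over $t$ gives the Tsallis entropy of every order $\alpha>0$, and one
chain of three inequalities gives every $\beta\le\alpha$. The same integral
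supplies the Schur-concavity needed for subadditivity.

The ingredients have a history. The functions $E_t$, and their use as building
blocks of convex functions, go back to Hardy, Littlewood and P\'olya \cite{HLP}.
The identity above has known counterparts for the convex order on probability
measures \cite{kr,ms} and for integer partitions \cite{bry}. The passage from
$\beta=\alpha$ to $\beta\le\alpha$ is an instance of the principle that an
increasing convex function of a monotone supermodular function is supermodular
\cite{topkis}, which also underlies \cite{bv}. For subadditivity we keep the
product distribution argument of \cite{bv,sjdc,ys}. Our contribution is to derive
supermodularity from the identity for $E_t$. Everything we use is proved below.

We add two complements, which the main proofs do not need. For all
$\beta>\alpha>0$ and $n\ge4$, the entropy $S_{\alpha,\beta}$ is neither
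supermodular nor submodular; in \cite{bv} this is checked at
$(\alpha,\beta)=(2,3)$. Also, the reversed inequalities stated in \cite{bv} for
$\alpha<0$ are false (Remark~\ref{rem:neg}).

\section{Preliminaries}

Let $\cP_n$ be the set of vectors $\bp=(p_1,\dots,p_n)$ with
$p_1\ge\dots\ge p_n\ge0$ and $\sum_ip_i=1$. We write $P_k=p_1+\dots+p_k$ and
$Q_k=q_1+\dots+q_k$, with $P_0=Q_0=0$. Vectors of different lengths are compared
after appending zeros.

\begin{definition}
For $\bp,\bq\in\cP_n$, we write $\bp\preceq\bq$, and say that $\bq$
\emph{majorizes} $\bp$, if $P_k\le Q_k$ for all $k$. A function $F$ on $\cP_n$ is
\emph{Schur-concave} if $\bp\preceq\bq$ implies $F(\bp)\ge F(\bq)$.
\end{definition}

The poset $(\cP_n,\preceq)$ is a lattice \cite{bapat,cv}. Indeed, partial sums
identify $\cP_n$ with the non-decreasing concave sequences from $P_0=0$ to
$P_n=1$, and these are closed under pointwise infima. So the greatest lower bound
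$\bp\wedge\bq$ has partial sums $\min\{P_k,Q_k\}$, and the least upper bound
$\bp\vee\bq$ is the infimum of all common upper bounds, of which $(1,0,\dots,0)$
is one.

For $t>0$, the \emph{excess mass} of $\bp\in\cP_n$ is
\begin{equation}\label{eq:E}
E_t(\bp)=\sum_{i=1}^n\max\{p_i-t,0\}=\max_{0\le k\le n}(P_k-kt).
\end{equation}
The two expressions agree because the positive terms $p_i-t$ come first. The
second one shows that
\begin{equation}\label{eq:mono}
\bp\preceq\bq\quad\Longrightarrow\quad E_t(\bp)\le E_t(\bq).
\end{equation}

\subsection{Entropies}

For $\alpha\ge0$, the R\'enyi entropy in natural units is
$R_\alpha(\bp)=\frac1{1-\alpha}\ln\sum_ip_i^\alpha\ge0$. Sums of this kind run
over the nonzero entries, and values at $\alpha=1$ or $\beta=1$ are defined by
continuity. For $\beta\in\mathbb R$, the Sharma-Mittal entropy is
\begin{equation}\label{eq:S}
S_{\alpha,\beta}(\bp)
=\frac1{1-\beta}\left[\Big(\sum_ip_i^\alpha\Big)^{\frac{1-\beta}{1-\alpha}}-1\right]
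=\int_0^{R_\alpha(\bp)}e^{(1-\beta)s}\,ds .
\end{equation}
The integral form is valid also when $\alpha=1$ or $\beta=1$. It shows that
$S_{\alpha,\beta}$ is a non-negative, strictly increasing function of $R_\alpha$.
For $\alpha>0$, the choice $\beta=\alpha$ gives the Tsallis entropy
\[
T_\alpha(\bp)=S_{\alpha,\alpha}(\bp)=\sum_{i=1}^nf_\alpha(p_i),
\qquad f_\alpha(x)=\frac{x-x^\alpha}{\alpha-1},
\]
where $f_1(x)=-x\ln x$ and $f_\alpha(0)=0$. In particular, $T_1=R_1$ is the
Shannon entropy.

\section{Subadditivity on the majorization lattice}

\begin{definition}
A function $F:\cP_n\to\mathbb R$ is \emph{subadditive} if
$F(\bp\wedge\bq)\le F(\bp)+F(\bq)$ for all $\bp,\bq\in\cP_n$.
\end{definition}

We start by writing the Tsallis entropy in terms of excess masses. This formula
replaces the Schur-Ostrowski computation of \cite{bv}, and we use it again in the
next section.

\begin{lemma}\label{lem:int}
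For $\alpha>0$ and $\bp\in\cP_n$,
\begin{equation}\label{eq:int}
T_\alpha(\bp)=\alpha\int_0^1\big(1-t-E_t(\bp)\big)\,t^{\alpha-2}\,dt .
\end{equation}
Consequently, $R_\alpha$ is Schur-concave for every $\alpha\ge0$.
\end{lemma}

\begin{proof}
For $0<x\le1$, splitting the integral at $t=x$ gives
\[
\alpha\int_0^1\big(\min\{x,t\}-xt\big)\,t^{\alpha-2}\,dt
=x^\alpha-x+\alpha x\int_x^1t^{\alpha-2}\,dt=f_\alpha(x).
\]
Summing over the nonzero entries $x=p_i$ yields \eqref{eq:int}, since
$\sum_i\min\{p_i,t\}=1-E_t(\bp)$. By \eqref{eq:mono}, $T_\alpha$ is Schur-concave,
and hence so is $R_\alpha$. The case $\alpha=0$ is the limit $\alpha\downarrow0$.
\end{proof}

\begin{theorem}[\cite{bv}]\label{thm:sub}
For $\alpha\ge0$, $\beta\in\mathbb R$ and $\bp,\bq\in\cP_n$,
\begin{equation}\label{eq:sub}
S_{\alpha,\beta}(\bp\wedge\bq)\le S_{\alpha,\beta}(\bp)+S_{\alpha,\beta}(\bq)
+(1-\beta)S_{\alpha,\beta}(\bp)S_{\alpha,\beta}(\bq).
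\end{equation}
\end{theorem}

\begin{proof}
Let $\bp\otimes\bq$ list the entries of the matrix $(p_iq_j)$ in non-increasing
order. Any $k\le n$ entries lie in at most $k$ rows and at most $k$ columns, so
their sum is at most $\min\{P_k,Q_k\}$. Thus $\bp\otimes\bq\preceq\bp\wedge\bq$.
By Lemma~\ref{lem:int}, and because $\sum_{i,j}(p_iq_j)^\alpha$ factors,
\[
R_\alpha(\bp\wedge\bq)\le R_\alpha(\bp\otimes\bq)=R_\alpha(\bp)+R_\alpha(\bq).
\]
Now \eqref{eq:S} gives
\[
S_{\alpha,\beta}(\bp\wedge\bq)
\le\int_0^{R_\alpha(\bp)+R_\alpha(\bq)}e^{(1-\beta)s}\,ds
=S_{\alpha,\beta}(\bp)+e^{(1-\beta)R_\alpha(\bp)}S_{\alpha,\beta}(\bq),
\]
and $e^{(1-\beta)R_\alpha(\bp)}=1+(1-\beta)S_{\alpha,\beta}(\bp)$.
\end{proof}

\begin{corollary}[\cite{bv}]
If $\alpha\ge0$ and $\beta\ge1$, then $S_{\alpha,\beta}$ is subadditive on
$\cP_n$.
\end{corollary}

\begin{proof}
The last term of \eqref{eq:sub} is then at most $0$.
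\end{proof}

\begin{remark}\label{rem:neg}
For $\alpha<0$ and vectors with positive entries, Theorem~1 and Corollary~2 of
\cite{bv} assert the reverse of \eqref{eq:sub} and, if $\beta\le1$, the inequality
$S_{\alpha,\beta}(\bp\wedge\bq)\ge S_{\alpha,\beta}(\bp)+S_{\alpha,\beta}(\bq)$.
Both fail for $\bp=\bq=(\frac12,\frac12)$. Here $\bp\wedge\bq=\bp$ and
$R_\alpha(\bp)=\ln2$. So the left side is $I=\int_0^{\ln2}e^{(1-\beta)s}\,ds>0$,
while the right sides are $\int_0^{2\ln2}e^{(1-\beta)s}\,ds>I$ and $2I>I$. The
argument of \cite{bv} breaks down because comparing $\bp\wedge\bq$ with
$\bp\otimes\bq$ requires appending zeros, which is not allowed when $\alpha<0$.
\end{remark}

\section{Supermodularity on the majorization lattice}

\begin{definition}
A function $F:\cP_n\to\mathbb R$ is \emph{supermodular} if
$F(\bp)+F(\bq)\le F(\bp\wedge\bq)+F(\bp\vee\bq)$ for all $\bp,\bq\in\cP_n$. It is
\emph{submodular} if $-F$ is supermodular.
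\end{definition}

The next lemma takes the place of the analysis of crossings in \cite{sjdc,ys}.
The reason it holds is that the distributions with $E_t\le c$ have a greatest
element.

\begin{lemma}\label{lem:join}
For $t>0$ and $\bp,\bq\in\cP_n$, we have
$E_t(\bp\vee\bq)=\max\{E_t(\bp),E_t(\bq)\}$.
\end{lemma}

\begin{proof}
Let $c=\max\{E_t(\bp),E_t(\bq)\}\ge0$. By \eqref{eq:E}, $P_k,Q_k\le c+kt$ for all
$k$; in particular $c+nt\ge1$. Pour one unit of mass into $n$ cells of capacities
$c+t,t,\dots,t$, filling them from left to right. The resulting vector
$\bu\in\cP_n$ has partial sums $\min\{1,c+kt\}$ for $1\le k\le n$, so it majorizes
$\bp$ and $\bq$. Hence $\bp\vee\bq\preceq\bu$, and
$E_t(\bp\vee\bq)\le E_t(\bu)\le c$. The opposite inequality follows from
\eqref{eq:mono}.
\end{proof}

\begin{theorem}[\cite{bv}]\label{thm:super}
If $\alpha>0$ and $\beta\le\alpha$, then for all $\bp,\bq\in\cP_n$,
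\[
S_{\alpha,\beta}(\bp)+S_{\alpha,\beta}(\bq)\le
S_{\alpha,\beta}(\bp\wedge\bq)+S_{\alpha,\beta}(\bp\vee\bq).
\]
\end{theorem}

\begin{proof}
Write $R,S,T$ for $R_\alpha,S_{\alpha,\beta},T_\alpha$. By \eqref{eq:mono}, we
have $E_t(\bp\wedge\bq)\le\min\{E_t(\bp),E_t(\bq)\}$. Adding the identity of
Lemma~\ref{lem:join} gives
\begin{equation}\label{eq:Esub}
E_t(\bp\wedge\bq)+E_t(\bp\vee\bq)\le E_t(\bp)+E_t(\bq),
\end{equation}
so $T$ is supermodular by \eqref{eq:int}.

By symmetry we may assume $R(\bq)\le R(\bp)$. Lemma~\ref{lem:int} then gives
\[
R(\bp\vee\bq)\le R(\bq)\le R(\bp)\le R(\bp\wedge\bq).
\]
In \eqref{eq:S}, the integrand for $S$ is $e^{(\alpha-\beta)s}$ times the
integrand for $T$. This factor is at least $\lambda=e^{(\alpha-\beta)R(\bp)}$ for
$s\ge R(\bp)$, and at most $\lambda$ for $s\le R(\bp)$. Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
S(\bp\wedge\bq)-S(\bp)&\ge\lambda\big(T(\bp\wedge\bq)-T(\bp)\big)\\
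&\ge\lambda\big(T(\bq)-T(\bp\vee\bq)\big)\ge S(\bq)-S(\bp\vee\bq),
\end{aligned}
\end{equation}
where the middle step is the supermodularity of $T$.
\end{proof}

\begin{remark}
By the criterion of Hardy, Littlewood and P\'olya \cite{HLP,MO}, inequality
\eqref{eq:Esub} for all $t>0$ says exactly that the concatenation of $\bp$ and
$\bq$ majorizes that of $\bp\wedge\bq$ and $\bp\vee\bq$. So Lemma~\ref{lem:join}
also gives a short proof of Theorem~1 of \cite{sjdc}.
\end{remark}

\section{The range $\beta>\alpha$}

The chain \eqref{eq:chain} also shows that the condition $\beta\le\alpha$ cannot
be weakened when $n\ge4$. Counterexamples were given for $(\alpha,\beta)=(2,3)$ in
\cite{bv}, and for $0<\alpha<\beta=1$ in \cite{ys}.

\begin{proposition}
If $\beta>\alpha>0$ and $n\ge4$, then $S_{\alpha,\beta}$ is neither supermodular
nor submodular on $\cP_n$.
\end{proposition}

\begin{proof}
We keep the notation $R,S,T$ and append zeros as needed. In both examples the
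numbers $\max\{P_k,Q_k\}$ are the partial sums of a sorted vector, which is
therefore $\bp\vee\bq$.

\emph{Not supermodular.} Take the first pair of \cite{bv}:
\begin{align*}
\bp&=(0.5,0.3,0.1,0.1), & \bp\wedge\bq&=(0.4,0.4,0.1,0.1),\\
\bq&=(0.4,0.4,0.2,0), & \bp\vee\bq&=(0.5,0.3,0.2,0).
\end{align*}
Exchange the names $\bp,\bq$ if necessary, so that $R(\bq)\le R(\bp)$. The eight
entries on the left are those on the right, so the middle step of
\eqref{eq:chain} is an equality. The vector $\bp\wedge\bq$ arises from each of
$\bp,\bq$ by averaging two unequal entries, and $f_\alpha$ is strictly concave.
Hence $T(\bp\wedge\bq)>T(\bp)$, that is, $R(\bp\wedge\bq)>R(\bp)$. Since
$e^{(\alpha-\beta)s}$ is now strictly decreasing, the two outer steps of
\eqref{eq:chain} are reversed, the first one strictly.

\emph{Not submodular.} For small $\varepsilon>0$, write
$[\bx]=(\frac13,\frac13,\frac13)+\varepsilon\bx$, where $x_1+x_2+x_3=0$. Take
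\[
\bp=[2,-1,-1],\quad\bq=[1,1,-2],\qquad\text{so that}\qquad
\bp\wedge\bq=[1,0,-1],\quad\bp\vee\bq=[2,0,-2].
\]
We have $f_\alpha''(\frac13)<0$, and $S$ is a smooth function of $T$ with positive
derivative $e^{(\alpha-\beta)R}$. By Taylor's formula,
$S([\bx])=S([\mathbf 0])-C\varepsilon^2\sum_ix_i^2+O(\varepsilon^3)$, with $C>0$
independent of $\bx$. Thus
\[
S(\bp\wedge\bq)+S(\bp\vee\bq)-S(\bp)-S(\bq)
=C\varepsilon^2(6+6-2-8)+O(\varepsilon^3),
\]
which is positive for small $\varepsilon$.
\end{proof}

\end{document}
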